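# Exact Thresholds for Hermitian Representations of Every Size in Directed Graph Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Hermitian spectral clustering replaces each directed edge by a complex number. We ask how much this encoding loses when its weights are chosen optimally, and whether the loss disappears when the number is replaced by an $m\times m$ matrix. For balanced directed stochastic block models with $k$ clusters and growing degree, we find the exact threshold for an informative eigenvector at every size $m$. For $m=1$ it is given by the numerical radius of the signal matrix, and in the worst case it requires exactly twice the Kesten–Stigum degree. Centred bibliometric symmetrization, which has no weights to tune, never requires more than $\sqrt2$ times that degree. Size $k-1$ always reaches the Kesten–Stigum threshold, even if the meta-graph is unknown. No bounded size does: when $k-1$ is prime, the worst-case relative loss at size $m$ is $1-m/(k-1)$ up to absolute constants. Undirected graphs, in contrast, never need more than size one.

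**Keywords:** directed graph clustering, Hermitian matrices, Kesten–Stigum threshold, free probability, quantum expanders.

## 1. Introduction

A spectral method for a directed graph begins with a choice of matrix. One line of work uses singular vectors of the adjacency matrix $A$ (Rohe et al., 2016), its eigenvectors (Coste and Stephan, 2021), or the bibliometric symmetrization $AA^T+A^TA$ (Satuluri and Parthasarathy, 2011). Another records direction as a complex phase (Cucuringu et al., 2020; Laenen and Sun, 2020). Cucuringu, Dong and Zhang (2024) gave the second approach a statistical basis. They showed that the two-cluster likelihood is a quadratic form in

$$\widetilde H=w_r(A+A^T)+i\,w_i(A-A^T)+w_c(J-I),\tag{1}$$

and they learn the three weights from the data. They leave open the case of several clusters with an unknown meta-graph.

Once the weights are free, one can ask about the limits of the family itself. *Do the best weights in (1) extract everything a spectral method can? If not, how large must matrix-valued weights be?*

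The closest earlier results concern either one given matrix or a matrix of unrestricted size. Belinschi et al. (2021) locate the outliers of a given polynomial in spiked random matrices. Bandeira et al. (2024) obtain sharp transitions for nonhomogeneous spiked models. Optimal spectral methods come from the Bethe Hessian (Saade et al., 2014) and, in multi-view models, from related linearizations (Yang et al., 2026; Du et al., 2026). Our algorithm follows that design. Kunisky (2024) proves low-degree hardness below the Kesten–Stigum threshold in general block models. To our knowledge, the best threshold at a prescribed size has not been determined before. Our contributions are as follows.

1. **Exact thresholds.** A representation of size $m$ can have an informative eigenvector if and only if an explicit quantity $\kappa_m$ exceeds one (Theorem 1). The converse covers polynomial symmetrizations, learned weights, and eigenvalues inside the bulk. It excludes only atoms of the noise spectrum.

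2. **Loss of existing methods.** Optimally tuned weights in (1) lose a factor of exactly $2$ in the worst case. Centred bibliometric symmetrization loses at most $\sqrt2$ (Theorem 3).

3. **No universal representation.** Coming within a certain absolute factor of the Kesten–Stigum threshold requires size linear in the number of clusters (Theorem 4).

Section 2 sets up the problem and Section 3 states the results. Section 4 proves the threshold theorem, Section 5 bounds the loss, and Section 6 discusses limitations. Three auxiliary lemmas are proved in the appendix.

## 2. Preliminaries and problem formulation

### 2.1 Basic notations

We write $\mathbb 1$ and $J$ for the all-one vector and matrix, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Linear maps on matrices carry the operator norm induced by $\|\cdot\|_F$. A top eigenvector belongs to the algebraically largest eigenvalue $\lambda_{\max}$. Identity factors in tensor products are often omitted. Limits are taken as $N\to\infty$, and "w.h.p." means with probability tending to one.

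### 2.2 Directed stochastic block model

Fix $k\ge2$ and a nonzero *signal matrix* $T\in\mathbb R^{k\times k}$ with $T\mathbb 1=T^T\mathbb 1=0$. A labelling $\sigma$ divides $N$ vertices into $k$ equal clusters. Each pair of vertices independently carries at most one directed edge, and

$$\mathbb P(A_{uv}=1)=\frac p2+k\sqrt{\frac p{2N}}\;T_{\sigma_u\sigma_v},\qquad p\to0,\qquad \frac{Np}{\log^4N}\to\infty .$$

The symmetric part of $T$ describes edge densities, and its skew part describes the meta-graph. The balance condition on $T$ is the usual one for threshold questions. Without it, in-degrees and out-degrees already carry information about $\sigma$, as they do in the source–sink model.

If the edge probabilities are written as $\frac p2(1+\Delta_{\sigma_u\sigma_v})$, then $T=\sqrt{Np/2}\,\Delta/k$. A quantity quadratic in $T$ is therefore proportional to the average degree $Np$.

Put $Y=(A-\frac p2(J-I))/\sqrt{Np/2}$ and

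$$Y_1=\frac{Y+Y^T}{\sqrt2},\quad Y_2=\frac{i(Y-Y^T)}{\sqrt2},\quad T_1=\frac{T+T^T}{\sqrt2},\quad T_2=\frac{i(T-T^T)}{\sqrt2}.$$

Let $U\in\mathbb R^{N\times k}$ be the membership matrix with normalized columns, and let $R_j=Y_j-\mathbb EY_j$. In operator norm,

$$Y_j=UT_jU^T+R_j+O(1/N).\tag{2}$$

### 2.3 Problem formulation

Let $f$ be a self-adjoint polynomial in two noncommuting variables, with $b\times b$ matrix coefficients and degree at most $D$, where $D\ge1$. Let $W_c$ be a Hermitian $b\times b$ matrix. We call

$$H=f(Y_1,Y_2)+W_c\otimes J\tag{3}$$

a *Hermitian representation* of *size* $b(2^D-1)$. A linear representation thus has the size of its weights. The matrix (1) has size one, since

$$\widetilde H=\sqrt{Np}\,(w_rY_1+w_iY_2)+(pw_r+w_c)(J-I).\tag{4}$$

The singular vectors of $Y$ come from size two. The centred bibliometric matrix $YY^T+Y^TY=Y_1^2+Y_2^2$ has size three.

A unit vector $\mathbf v\in\mathbb C^b\otimes\mathbb C^N$ embeds the vertices in $\mathbb C^b$. Its *overlap* is the between-cluster sum of squares of this embedding,

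$$\operatorname{ov}(\mathbf v)=\|\Pi\mathbf v\|^2,\qquad \Pi=I_b\otimes U(I-J/k)U^T .$$

We call $\mathbf v$ *informative* if $\operatorname{ov}(\mathbf v)\ge\delta$ w.h.p. for some constant $\delta>0$.

A *flat value* of $f$ is an eigenvalue of $f(s_1,s_2)$, where $s_1,s_2$ are the free semicircular operators of Section 4.1. Flat values are the atoms of the limiting eigenvalue distribution of pure noise. They must be excluded from any converse: when $H=0$, for instance, every vector is an eigenvector. Nonconstant polynomials with scalar coefficients have no flat values (Shlyakhtenko and Skoufranis, 2015).

## 3. Main results

### 3.1 The threshold at each size

On complex $k\times k$ matrices define

$$\Phi(Q)=TQT^T+T^TQT=T_1QT_1+T_2QT_2,$$

and set

$$\kappa=\|\Phi\|,\qquad \kappa_m=\max\{\operatorname{Tr}Q\Phi(Q):\ Q\succeq0,\ \operatorname{rank}Q\le m,\ \|Q\|_F=1\}.$$

Then $\kappa_1\le\kappa_2\le\dots\le\kappa_{k-1}=\kappa$, by Lemma 6 below.

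The Kesten–Stigum threshold is $\kappa=1$. For independent uniform labels and $\kappa<1$, Theorem 1.14 of Kunisky (2024) shows that functions of coordinate degree $O(N/\log N)$ cannot strongly separate the model from pure noise. Our proofs do not use this fact.

Let $\mathcal W_m$ be the set of pairs $W=(W_1,W_2)$ of Hermitian $m\times m$ matrices with $\|W_j\|\le1$, and put

$$H_W=\sum_{j=1}^2\big(W_j\otimes Y_j-W_j^2\otimes I\big).$$

> **Algorithm 1: Spectral embedding with learned matrix weights**
>
> **Input:** adjacency matrix $A$, density $p$, size $m$.
>
> 1. Take a $(1/\log N)$-net of $\mathcal W_m$.
> 2. Find the point $\widehat W$ of the net that maximizes $\lambda_{\max}(H_W)$.
> 3. Return a unit top eigenvector of $H_{\widehat W}$.

The algorithm does not use $T$. For fixed $m$ it solves polylogarithmically many eigenvalue problems.

**Theorem 1 (Threshold at size $m$).**

*(a) If $\kappa_m>1$, the output of Algorithm 1 is informative.*

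*(b) Suppose $\kappa_m\le1$. Let $\mathcal K$ be a compact set of polynomials as in (3), with $b(2^D-1)\le m$. Let $\mathcal I\subseteq\mathbb R$ be a closed set containing no flat value of any $f\in\mathcal K$. Then $\sup\operatorname{ov}(\mathbf v)\to0$ in probability. The supremum is over all $f\in\mathcal K$, all Hermitian $W_c$, and all unit eigenvectors $\mathbf v$ of (3) with eigenvalue in $\mathcal I$.*

The eigenvalue found in (a) exceeds $1$, and the flat values of $H_W$ are at most $1$, so the two parts match. Because (b) is uniform, it covers weights that depend on $T$ and on the observed graph.

Taking $Q=zz^*$ gives $\kappa_1=2w(T)^2$, where $w(T)=\max_{\|z\|=1}|z^*Tz|$ is the numerical radius. Rescale (4) so that $(w_r,w_i)$ lies on the unit circle, drop the multiple of $I$, and take $\mathcal I=\mathbb R$. This gives the following.

**Corollary 2.** *Some choice of real weights in (1), with $(w_r,w_i)\neq0$ and possibly depending on the data, yields an informative eigenvector if and only if $2w(T)^2>1$.*

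### 3.2 The loss of small representations

The ratio $\kappa/\kappa_m$ is the factor by which the average degree must exceed the Kesten–Stigum degree when the size is limited to $m$.

**Theorem 3.**

*(a) Always $\kappa\le2\kappa_1$, with equality for a three-cluster model. If $T$ is normal, then $\kappa_1=\kappa$.*

*(b) Always $\kappa\le\sqrt2\,\kappa_3$. If $\kappa>\sqrt2$, the top eigenvector of $YY^T+Y^TY$ is informative.*

Symmetric matrices are normal, so size one is optimal when directions carry no information. A balanced meta-graph with one within-cluster density and one between-cluster density also has normal $T$, because $T$ is then a multiple of $I-J/k$ plus a skew matrix. For these models, well-chosen weights in (1) are optimal.

### 3.3 No bounded size is optimal

**Theorem 4.** *Let $1\le m\le k-1$ and $\varepsilon=1-m/(k-1)$. Every signal matrix satisfies*

$$1-\kappa_m/\kappa\le\tfrac32\varepsilon .$$

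*There is an absolute constant $c>0$ such that, whenever $k-1$ is prime, the explicit signal matrix (8) satisfies $1-\kappa_m/\kappa\ge c\,\varepsilon$ for every $m$.*

Given $m$, choose a prime $k-1$ between $2m$ and $4m$, and rescale (8) so that $\kappa_m=1$.

**Corollary 5.** *For every $m$ there is a model with at most $4m$ clusters and $\kappa\ge1+c/2$ on which all representations of size at most $m$ fail, in the sense of Theorem 1(b). Algorithm 1 with size $k-1$ succeeds on this model.*

## 4. Perturbation analysis

The proof of Theorem 1 has three steps.

(i) We identify operators that describe $(Y_1,Y_2)$ as seen from the cluster indicators (Section 4.1).

(ii) We give a condition on $W$ that produces an outlier (Section 4.2).

(iii) We show that any eigenvalue created by the signal yields a low-rank certificate for $\kappa_m>1$ (Section 4.3). This is the main step.

### 4.1 The limit operators

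For a Hermitian pair $x=(x_1,x_2)$, write $\Phi_x(Q)=x_1Qx_1+x_2Qx_2$. This map is self-adjoint, and its matrix is $\sum_j\bar x_j\otimes x_j$.

**Lemma 6.** *The norm $\|\Phi_x\|$ is an eigenvalue of $\Phi_x$ with a positive semidefinite eigenvector, and $\|x_j\|^2\le\|\Phi_x\|\le\|x_1^2+x_2^2\|$. The number $\kappa_m$ is the maximum of $\|\Phi_x\|$ over compressions $x_j=V^*T_jV$ by isometries $V$ with at most $m$ columns. Moreover $\kappa_{k-1}=\kappa$.*

**Lemma 7 (Edge of the noise).** *We have $\|R_j\|\le2+o(1)$ and*

$$\sup_{W\in\mathcal W_m}\lambda_{\max}\Big(\sum_j(W_j\otimes R_j-W_j^2\otimes I)\Big)\le1+o(1)$$

*in probability.*

We use the Fock space model of free semicircular variables (Nica and Speicher, 2006). Let $\mathcal F$ be the Hilbert space whose orthonormal basis is the set of finite words in $\{1,2\}$. Let $\Omega$ be the empty word and $P_\Omega$ the projection onto it. The operator $l_j$ prepends the letter $j$, the operator $r_j$ appends it, and $s_j=l_j+l_j^*$. Checking on basis words gives

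$$l_i^*l_j=\delta_{ij}I,\qquad r_j^*P_\Omega=0,\qquad r_j^*s_i-s_ir_j^*=\delta_{ij}P_\Omega .\tag{5}$$

On $\mathbb C^k\otimes\mathcal F$ define

$$y_j=I\otimes s_j+T_j\otimes P_\Omega,$$

and let $\iota$ be the embedding $z\mapsto z\otimes\Omega$.

**Lemma 8 (Moments).** *For every word $j_1\dots j_n$,*

$$U^TY_{j_1}\cdots Y_{j_n}U\to\iota^*y_{j_1}\cdots y_{j_n}\iota\quad\text{in probability.}$$

### 4.2 Creating an outlier

**Lemma 9.** *Let $W\in\mathcal W_m$ satisfy $\|\Phi_W\|\le1$ and $\mu:=\lambda_{\max}(\sum_jW_j\otimes T_j)>1$. Then there is $\gamma>0$ such that $\lambda_{\max}(H_W)\ge1+\gamma$ w.h.p.*

**Proof.** Put $h=\sum_j(W_j\otimes y_j-W_j^2\otimes I)$ and $\Lambda=\sum_jW_j\otimes I\otimes l_j$. By (5),

$$I-h=(I-\Lambda)^*(I-\Lambda)-\Big(\sum_jW_j\otimes T_j\Big)\otimes P_\Omega .\tag{6}$$

Setting $T=0$ in (6) shows that all flat values are at most $1$.

Let $\zeta$ be a unit eigenvector for $\mu$, and let $\xi=\zeta\otimes\Omega$. The vector $\Lambda^n\xi$ is supported on words of length $n$, and

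$$\|\Lambda^n\xi\|^2\le\|\Phi_W^n(I)\|\le\|I\|_F=\sqrt m .$$

For $0<t<1$ put $\psi=\sum_{n\ge0}t^n\Lambda^n\xi$. Then $P_\Omega\psi=\xi$ and $(I-\Lambda)\psi=\xi-(1-t)\sum_{n\ge1}t^{n-1}\Lambda^n\xi$. Hence

$$\langle\psi,(I-h)\psi\rangle\le1+\sqrt m\,(1-t)-\mu,$$

which is negative for $t$ close to $1$. So the spectral subspace of $h$ for $(1,\infty)$ is nonzero.

By (6), no nonzero vector in that subspace is killed by $P_\Omega$. Therefore the spectral measure of $h$ at some vector $\zeta'\otimes\Omega$ charges $(1+\gamma,\infty)$ for some $\gamma>0$. This measure has compact support. By Lemma 8 it is the weak limit, in probability, of the spectral measure of $H_W$ at $(I\otimes U)\zeta'$. ∎

### 4.3 A new eigenvalue gives a low-rank certificate

**Lemma 10.** *Let $f$ be as in (3), and let $m=b(2^D-1)$. If $\lambda$ is an eigenvalue of $f(y_1,y_2)$ and is not a flat value of $f$, then $\kappa_m>1$.*

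**Proof.** Let $f(y)\psi=\lambda\psi$ with $\psi\ne0$. By hypothesis $f(s)-\lambda$ is injective.

*Step 1: an equation that does not involve $f$.* Put $\Gamma=I-\sum_jT_j\otimes r_j^*$. By (5),

$$\Gamma y_i=\Gamma s_i+T_i\otimes P_\Omega=s_i\Gamma .$$

Hence $\Gamma f(y)=f(s)\Gamma$, and so $(f(s)-\lambda)\Gamma\psi=0$. Injectivity gives $\Gamma\psi=0$, that is,

$$\psi=\sum_j(T_j\otimes r_j^*)\psi .\tag{7}$$

*Step 2: reduction to dimension $m$.* Let $\mathcal F_{<D}$ be the span of the $2^D-1$ words of length less than $D$, and put

$$\mathcal L=\{\phi\in\mathbb C^b\otimes\mathcal F:\ (f(s)-\lambda)\phi\in\mathbb C^b\otimes\mathcal F_{<D}\}.$$

Injectivity gives $\dim\mathcal L\le m$.

Expand $f(y)-f(s)$ by telescoping, and expand $r_j^*f(s)-f(s)r_j^*$ using (5). On $\mathcal F$, each resulting term begins on the left with at most $D-1$ factors $s_i$, followed by $P_\Omega$. Both operators therefore have range supported on $\mathcal F_{<D}$. The first fact shows that $\psi\in\mathbb C^k\otimes\mathcal L$. The second, together with $r_j^*\mathcal F_{<D}\subseteq\mathcal F_{<D}$, shows that $r_j^*\mathcal L\subseteq\mathcal L$.

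*Step 3: a contractive basis.* Let $K_j$ be the matrix of $r_j^*$ in an orthonormal basis of $\mathcal L$, and let $K_w$ be the product along a word $w$. The sum $\sum_{|w|=n}\|K_w\phi\|^2$ is the squared norm of the part of $\phi$ on words of length at least $n$. So $a_n=\sum_{|w|=n}\|K_w\|_F^2$ tends to zero. Since $a_{n+n'}\le a_na_{n'}$, the decay is geometric.

Thus $M=\sum_wK_wK_w^*\succeq I$ converges, and $\sum_jK_jMK_j^*=M-I$. The matrices $L_j=M^{-1/2}K_jM^{1/2}$ represent $r_j^*$ in another basis of $\mathcal L$, and

$$\theta:=\|[L_1,L_2]\|^2=\|I-M^{-1}\|<1 .$$

*Step 4: the certificate.* In this basis $\psi$ is a nonzero matrix $Z$ with $k$ rows and at most $m$ columns. Equation (7) reads

$$Z=\sum_jT_jZL_j^T=[T_1Z,\,T_2Z]\,[L_1,L_2]^T .$$

Transposition preserves the operator norm, so $Q=ZZ^*$ satisfies $Q\preceq\theta\,\Phi(Q)$. Since $Q\succeq0$ has rank at most $m$,

$$\operatorname{Tr}Q^2\le\theta\operatorname{Tr}Q\Phi(Q)\le\theta\kappa_m\operatorname{Tr}Q^2 .$$

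Hence $\kappa_m>1$. ∎

### 4.4 Proof of Theorem 1

**Part (a).** By Lemma 6 there is a compression $x_j=V^*T_jV$ of dimension at most $m$ with $\|\Phi_x\|=\kappa_m$. Let $W_j=\bar x_j/\sqrt{\kappa_m}$, padded with zeros to size $m$. Then $\|\Phi_W\|=1$ and $W\in\mathcal W_m$. The matrix $\sum_jW_j\otimes T_j$ compresses to the matrix of $\Phi_x/\sqrt{\kappa_m}$, so $\mu\ge\sqrt{\kappa_m}>1$. Lemma 9 applies.

The net contains a point within $o(1)$ of $W$, and the norms $\|Y_j\|$ are bounded w.h.p. So the output $\mathbf v$ satisfies $\mathbf v^*H_{\widehat W}\mathbf v\ge1+\gamma-o(1)$. By (2), Lemma 7 and $T_j\mathbb 1=0$,

$$\gamma-o(1)\le\mathbf v^*\Big(\sum_j\widehat W_j\otimes UT_jU^T\Big)\mathbf v\le(\|T_1\|+\|T_2\|)\operatorname{ov}(\mathbf v).$$

**Part (b).** Every subsequence of $N$ has a further subsequence along which, almost surely, the norms $\|Y_j\|$ are bounded and Lemma 8 holds for all words. It suffices to prove convergence for each such outcome.

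Suppose it fails. Then there are $f_N\in\mathcal K$, weights $W_{c,N}$, and eigenpairs $(\lambda_N,\mathbf v_N)$ of the resulting matrices $H_N$, with $\lambda_N\in\mathcal I$ and $\operatorname{ov}(\mathbf v_N)\ge\delta>0$. Passing to a subsequence, we may assume $f_N\to f\in\mathcal K$ and $\lambda_N\to\lambda\in\mathcal I\cup\{\pm\infty\}$.

Fix $z$ with $\Im z>0$. Put $G_0=(f_N(Y)-z)^{-1}$ and $G=(H_N-z)^{-1}$. The matrices $f_N(Y)$ have bounded norm, so polynomial approximation and Lemma 8 give

$$U^TG_0U\to\iota^*(f(y)-z)^{-1}\iota .$$

We next show that $W_{c,N}$ has no effect, however large it is. Let $F=I_b\otimes\mathbb 1/\sqrt N$. The operator $f(y)$ preserves the splitting $\mathbb C^k=\mathbb C\mathbb 1\oplus\mathbb 1^\perp$, so $\Pi G_0F\to0$ and $F^*G_0\Pi\to0$. Since $H_N-f_N(Y)=F(NW_{c,N})F^*$, two applications of the resolvent identity give

$$G-G_0=G_0F\,\Xi\,F^*G_0$$

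for some $b\times b$ matrix $\Xi$. With $g=F^*G_0F$ we obtain $g\Xi g=F^*GF-g$, which has norm at most $2/\Im z$. Also $\Im g\succeq\Im z\,(|z|+\|f_N(Y)\|)^{-2}I$, so $g^{-1}$ is bounded. Hence $\Xi$ is bounded and $\Pi(G-G_0)\Pi\to0$.

Let $\nu_N$ be the measure with Stieltjes transform $\operatorname{Tr}\Pi G$. Let $\nu$ be the sum of the spectral measures of $f(y)$ over an orthonormal basis of $\mathbb C^b\otimes\mathbb 1^\perp\otimes\Omega$. We have shown that the transforms converge. Both measures have mass $b(k-1)$, so $\nu_N\to\nu$ weakly.

Now $\nu_N(\{\lambda_N\})\ge\operatorname{ov}(\mathbf v_N)\ge\delta$. Tightness makes $\lambda$ finite, and the portmanteau theorem gives $\nu(\{\lambda\})\ge\delta$. So $\lambda\in\mathcal I$ is an eigenvalue of $f(y)$ that is not flat. Lemma 10 gives $\kappa_m>1$, a contradiction. ∎

## 5. Analysis of the loss

### 5.1 Proof of Theorem 3

**Part (a).** Taking $Q=zz^*$ for eigenvectors $z$ of $T_j$ gives $\|T_j\|^2\le\kappa_1$. Lemma 6 then gives $\kappa\le\|T_1^2+T_2^2\|\le2\kappa_1$.

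For equality, let $T=\mathbf a\mathbf b^T$, where $\mathbf a,\mathbf b\in\mathbb R^3$ are orthonormal and orthogonal to $\mathbb 1$. Then $w(T)=1/2$, so $\kappa_1=1/2$. The map $\Phi$ fixes $\mathbf a\mathbf a^T+\mathbf b\mathbf b^T$, so $\kappa\ge1$.

If $T$ is normal, then $\kappa\le2\|T\|^2=2w(T)^2=\kappa_1$.

**Part (b).** Let $z$ be a unit top eigenvector of $T_1^2+T_2^2$. The matrix $\Phi(zz^*)$ has rank at most two and trace at least $\kappa$, so its Frobenius norm is at least $\kappa/\sqrt2$. It is unchanged when $T_1,T_2$ are compressed to the span of $z,T_1z,T_2z$. Lemma 6 gives $\kappa_3\ge\kappa/\sqrt2$.

Now suppose $\kappa>\sqrt2$. On $\mathbb C^3$ with basis $e_0,e_1,e_2$, take $W_j=t(e_0e_j^T+e_je_0^T)$ with $t=2^{-1/4}$. The map $\Phi_W$ fixes $\operatorname{diag}(\sqrt2,1,1)$. A positive definite matrix cannot be orthogonal to the semidefinite eigenvector of Lemma 6, so $\|\Phi_W\|=1$. Moreover $\mu^2=t^2\|T_1^2+T_2^2\|\ge\kappa/\sqrt2>1$.

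By the singular value decomposition, $\lambda_{\max}(H_W)=\varphi(\|[Y_1,Y_2]\|)$, where

$$\varphi(s)=\lambda_{\max}\begin{pmatrix}-2t^2&ts\\ ts&-t^2\end{pmatrix}.$$

The same formula holds with $R_j$ in place of $Y_j$. The function $\varphi$ is increasing and $1$-Lipschitz on $[0,\infty)$. Lemmas 7 and 9 therefore give

$$\|[Y_1,Y_2]\|\ge\|[R_1,R_2]\|+\gamma-o(1).$$

A unit top eigenvector $\mathbf v$ of $Y_1^2+Y_2^2$ has $\|[Y_1,Y_2]^*\mathbf v\|=\|[Y_1,Y_2]\|$. By (2) and the triangle inequality, $\|T_1^2+T_2^2\|\operatorname{ov}(\mathbf v)\ge\gamma^2-o(1)$. ∎

### 5.2 Proof of Theorem 4

Write $\mathcal E(Q)=\kappa\operatorname{Tr}Q^2-\operatorname{Tr}Q\Phi(Q)$ for Hermitian $Q$.

**Upper bound.** Let $Q\succeq0$ be a unit top eigenvector of $\Phi$. Its rank is at most $k-1$. Split it as $Q'+Q''$, where $Q'$ keeps the $m$ largest eigenvalues. Then $Q''\succeq0$, $\|Q''\|_F^2\le\varepsilon$ and $\|Q'\|_F^2\ge1-\varepsilon$.

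Since $\Phi(Q)=\kappa Q$, we have $\mathcal E(Q')=\mathcal E(Q'')\le\kappa\varepsilon$. Together with Theorem 3(a), this gives

$$1-\frac{\kappa_m}\kappa\le\min\Big\{\frac\varepsilon{1-\varepsilon},\frac12\Big\}\le\frac32\varepsilon .$$

**Lower bound.** We want $\Phi$ to have a spectral gap and a well-conditioned top eigenvector, as a quantum expander does. Such tuples are used to rule out low-dimensional approximation in operator space theory (Pisier, 1995, 2014), and they can be built from representations of expanding groups (Harrow, 2008). Scherer (2026) gives a related counterexample with two Hermitian generators, for a lifting problem.

The usual expanders are unital, which is impossible here. If $x_1^2+x_2^2=I$, then $x_1^2$ commutes with both matrices, and the pair splits into blocks of size at most two. We therefore let the top eigenvector differ from the identity.

*Construction.* Let $\ell=k-1$ be prime, and index the clusters by the projective line $\mathbb F_\ell\cup\{\infty\}$. Let $S$ and $C$ be the permutation matrices of $x\mapsto-1/x$ and $x\mapsto-1/(x+1)$, so that $S^2=C^3=I$. Put $B=i(C-C^T)$ and $\rho=(I+B^2)^{1/2}$. On the three eigenspaces of $C$, the pair $(B,\rho)$ takes the values

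$$(\beta_a,\rho_a)=(0,1),\quad(\sqrt3,2),\quad(-\sqrt3,2).$$

The matrix $\rho$ is real symmetric and fixes $\mathbb 1$. Hence

$$T=\tfrac1{\sqrt2}\,\rho^{-1/2}\big(S+C-C^T-J/k\big)\rho^{-1/2}\tag{8}$$

is a signal matrix.

Compressing $Q$ to $\mathbb 1^\perp$ preserves $\operatorname{Tr}Q\Phi(Q)$ and increases neither rank nor norm. We therefore work on $\mathbb 1^\perp$, which has dimension $\ell$. There $T_1=\rho^{-1/2}S\rho^{-1/2}$ and $T_2=\rho^{-1/2}B\rho^{-1/2}$.

*A sum of squares.* Write a Hermitian $Q$ as $\rho^{1/2}Z\rho^{1/2}$. Let $Z_{aa'}$ be the blocks of $Z$ between the eigenspaces of $C$. Then

$$\begin{aligned}\operatorname{Tr}Q^2-\operatorname{Tr}Q\Phi(Q)&=\operatorname{Tr}(Z\rho Z\rho)-\operatorname{Tr}(ZBZB)-\operatorname{Tr}(ZSZS)\\&=\sum_{a,a'}(\rho_a\rho_{a'}-\beta_a\beta_{a'}-1)\|Z_{aa'}\|_F^2+\tfrac12\|SZS-Z\|_F^2 .\end{aligned}$$

The coefficient in the sum is $0$ when $a=a'$, and is $1$ or $6$ otherwise. So the expression is nonnegative and vanishes at $Z=I$, which proves $\kappa=1$. Since $\|CZC^*-Z\|_F^2=3\sum_{a\ne a'}\|Z_{aa'}\|_F^2$,

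$$\mathcal E(Q)\ge\tfrac13\big(\|CZC^*-Z\|_F^2+\|SZS-Z\|_F^2\big).\tag{9}$$

*Expansion.* The two permutations are induced by the generators $g_1=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$ and $g_2=\begin{pmatrix}0&-1\\1&1\end{pmatrix}$ of $SL_2(\mathbb Z)$. We use the following consequence of Selberg's theorem (Selberg, 1965; Lubotzky, 1994, Chapter 4). There is $c_0>0$ such that, for every prime $\ell$ and every unitary representation $\pi$ of $SL_2(\mathbb F_\ell)$ without nonzero fixed vectors,

$$\|\pi(g_1)\xi-\xi\|^2+\|\pi(g_2)\xi-\xi\|^2\ge c_0\|\xi\|^2\quad\text{for all }\xi .$$

The action on the projective line is $2$-transitive, so $\mathbb 1^\perp$ is irreducible. By Schur's lemma, conjugation fixes no nonzero traceless operator on $\mathbb 1^\perp$. Applying the inequality to the traceless part of $Z$, we get from (9)

$$\mathcal E(Q)\ge\frac{c_0}3\Big(\|Z\|_F^2-\frac{(\operatorname{Tr}Z)^2}\ell\Big).$$

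If $Q$ has rank at most $m$, then so does $Z$, and $(\operatorname{Tr}Z)^2\le m\|Z\|_F^2$. Finally $\|Q\|_F\le2\|Z\|_F$. Hence $\mathcal E(Q)\ge\frac{c_0}{12}\,\varepsilon\,\|Q\|_F^2$, and the theorem holds with $c=c_0/12$. ∎

## 6. Concluding remarks and discussions

A directed graph carries two Hermitian signals, density and orientation. When they commute, one complex weight per edge is enough. In general, weights of size $m$ reach exactly the Kesten–Stigum threshold of the best $m$-dimensional compression of the pair.

Our converse concerns the overlap of eigenvectors of (3). It does not cover semidefinite relaxations, or iterations that reweight individual edges using a current clustering (Martin et al., 2025). The net search in Algorithm 1 is costly as $m$ grows, and we have not tested it numerically.

Two questions remain. The first is the value of $\lim_{m\to\infty}\sup_{k,T}\kappa/\kappa_m$. We have placed it in $(1,\sqrt2]$, but have not made the constant $c$ explicit. The second is whether the same thresholds hold at bounded degree for non-backtracking versions of these representations.

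## Appendix A. Proofs of the auxiliary lemmas

The matrices $R_j$ have zero diagonal. Their entries are centred, bounded by $O((Np)^{-1/2})$, and independent across unordered pairs. For $u\ne v$, $\operatorname{Var}Y_{uv}=(1+o(1))/N$ and $\operatorname{Cov}(Y_{uv},Y_{vu})=O(p/N)$. So, uniformly in $u\neq v$,

$$\mathbb E\,(R_i)_{uv}(R_j)_{vu}=(\delta_{ij}+o(1))/N .\tag{10}$$

### A.1 Proof of Lemma 6

The map $\Phi_x$ commutes with taking adjoints. Hence $\|\Phi_x\|=|\operatorname{Tr}Z\Phi_x(Z)|$ for some Hermitian $Z$ with $\|Z\|_F=1$. Split $Z=Z_+-Z_-$ into positive and negative parts. All four traces $\operatorname{Tr}Z_\pm\Phi_x(Z_\pm)$ are nonnegative. So $Q=Z_++Z_-$ has $\operatorname{Tr}Q\Phi_x(Q)\ge\|\Phi_x\|$ and is a top eigenvector.

Taking the trace of $\Phi_x(Q)=\|\Phi_x\|Q$ gives $\|\Phi_x\|\le\|x_1^2+x_2^2\|$. Testing on $zz^*$, for eigenvectors $z$ of $x_j$, gives $\|x_j\|^2\le\|\Phi_x\|$.

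The semidefinite matrices of rank at most $m$ are those of the form $Q=VqV^*$ with $q\succeq0$. For these, $\operatorname{Tr}Q\Phi(Q)=\operatorname{Tr}q\Phi_x(q)$, which gives the formula for $\kappa_m$. Finally, a top eigenvector $Q=\Phi(Q)/\kappa$ annihilates $\mathbb 1$, so its rank is at most $k-1$. ∎

### A.2 Proof of Lemma 7

We use the sharp concentration theorem of Brailovskaya and van Handel (2024, Section 2.3.2). Let $X$ be an $n\times n$ Hermitian matrix such that $X-\mathbb EX$ is a sum of independent centred Hermitian matrices of norm at most $L$. Put $\Sigma=\mathbb E(X-\mathbb EX)^2$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. With probability at least $1-2ne^{-t}$,

$$\lambda_{\max}(X)\le\lambda_{\max}(X_{\rm free})+O\big(v^{1/2}\|\Sigma\|^{1/4}\log^{3/4}n+vt^{1/2}+L^{1/3}\|\Sigma\|^{1/3}t^{2/3}+Lt\big).$$

Here $X_{\rm free}$ is the semicircular model with the same mean and covariance. The variational formula of Lehner (1999), evaluated at the identity, gives $\lambda_{\max}(X_{\rm free})\le\lambda_{\max}(I+\mathbb EX+\Sigma)$.

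Fix $W$ and take $X=\sum_j(W_j\otimes R_j-W_j^2\otimes I)$. By independence $\mathbb ER_iR_j$ is diagonal, so (10) gives $\|\mathbb EX+\Sigma\|=o(1)$. Also $L=O((Np)^{-1/2})$. The covariance matrix is block diagonal, with blocks of bounded size and entries $O(1/N)$, so $v=O(N^{-1/2})$.

With $t=2\log N$ the error term vanishes, because $Np/\log^4N\to\infty$. This proves the bound for fixed $W$. The scalar choices $W=(\pm1,0)$ and $(0,\pm1)$ give $\|R_j\|\le2+o(1)$. Hence $X$ is w.h.p. Lipschitz in $W$ with a bounded constant, and finite nets of $\mathcal W_m$ give uniformity. ∎

### A.3 Proof of Lemma 8

Expand both products using (2) and $y_j=s_j+\iota T_j\iota^*$. The $O(1/N)$ terms are negligible by Lemma 7. It therefore suffices to show

$$U^TR_{j_1}\cdots R_{j_n}U\to\langle\Omega,s_{j_1}\cdots s_{j_n}\Omega\rangle\,I_k .$$

The $(a,a')$ entry on the left is $k/N$ times a sum over walks of length $n$ from cluster $a$ to cluster $a'$. A walk has mean zero unless each pair it uses is used at least twice. A pair used $t\ge2$ times contributes $O(N^{-1}(Np)^{1-t/2})$, and a walk with $e$ distinct pairs has at most $e+1$ vertices.

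Only walks that traverse each edge of a tree exactly twice survive in the limit. Such walks are closed, and their shapes correspond to the noncrossing pairings of the $n$ steps. By (10), the mean tends to $\delta_{aa'}$ times the number of noncrossing pairings that match equal letters. This number is $\langle\Omega,s_{j_1}\cdots s_{j_n}\Omega\rangle$ (Nica and Speicher, 2006).

Two walks contribute to the variance only if they share a pair and together use every pair at least twice. Their union is then connected. If it has $e$ pairs, it has $O(N^{e+1})$ labellings and covariance $O(N^{-e})$. The prefactor is now $k^2/N^2$, so the variance is $O(1/N)$. ∎
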